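# Primal-dual splitting with coordinatewise relaxation: the optimal linear rate under an error bound without restarts or inner products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an error bound with constant $\kappa$, the primal-dual splitting algorithm (PDSA) of Chambolle and Pock can need order $\kappa^2\log(1/\delta)$ iterations to reach accuracy $\delta$. The optimal order $\kappa\log(1/\delta)$ is usually obtained by restarting, which requires either the value of $\kappa$ or a test on a global norm. We show that neither is necessary. In the PDSA with convex combination of Chang, Yang, Bai and Cao, we let every coordinate vary its own relaxation parameter within an arbitrarily narrow interval, by a time-invariant rule that reads only the residual of that coordinate. For every solvable composite monotone inclusion, the iterates converge weakly with residual $o(1/n)$. Under an error bound, $\mathcal O(\kappa\log(1/\delta))$ iterations suffice, with a constant depending only on the nominal relaxation parameters and the width of the interval. For convex problems with a saddle point, the same complexity holds when only the dual relaxation varies, and an iteration then uses the same operator evaluations as the Chambolle–Pock algorithm. We also prove that no full-splitting method with prescribed scalar coefficients has such a guarantee uniformly in $\kappa$. On a diagonal example, even methods with adaptive scalar coefficients need $\Omega(n\log n)$ operator evaluations to match our coordinatewise error bound after $n$ iterations.

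**Keywords** Primal-dual splitting algorithm · composite monotone inclusion problem · fixed-point iteration · coordinatewise relaxation · error bound · hysteresis

**Mathematics Subject Classification** 47H05 · 47J26 · 65K10 · 65Y20 · 90C25

## 1 Introduction

Consider real Hilbert spaces $\mathcal H$ and $\mathcal G$, maximal monotone operators $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$, and a bounded linear operator $K:\mathcal H\to\mathcal G$. We study the composite monotone inclusion problem (CMIP)

$$
\text{find } x\in\mathcal H \text{ such that } 0\in A(x)+K^*B(Kx). \tag{1.1}
$$

When $A=\partial g$ and $B=\partial f$ for proper closed convex functions $g$ and $f$, it is the optimality system of

$$
\min_x\ g(x)+f(Kx),\qquad\text{with Lagrangian}\quad \mathcal L(x,y)=g(x)+\langle Kx,y\rangle-f^*(y). \tag{1.2}
$$

Linear programs, matrix games, LASSO and anisotropic total-variation imaging all have this form. Each of them satisfies an *error bound* on bounded sets: the distance to the solution set is at most $\kappa$ times the residual of the optimality system. The constant $\kappa$ is typically large and unknown, and it governs the cost of computing accurate solutions.

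### 1.1 Related work

A full-splitting algorithm accesses (1.1) through the resolvents of $A$ and $B$ and through products with $K$ and $K^*$. The standard example is the PDSA of Chambolle and Pock [6], extended to inclusions in [26]. Its step sizes obey $\tau\sigma\|K\|^2\le1$. Correction steps [11] and convex combination steps [7, 18] enlarge this range.

Chang, Yang, Bai and Cao [8] use a convex combination parameter $\theta$ and a relaxation parameter $\eta$. They prove convergence for

$$
\theta,\eta\in(0,2),\qquad \tau\sigma\|K\|^2<(2-\theta)(2-\eta). \tag{1.3}
$$

On part of this range they bound the fixed-point residual by $o(1/\sqrt n)$. They also report good results from tuning $\theta$ and $\eta$ during the run, and leave the theory of such tuning open.

The best known orders of convergence come from other devices. Halpern's anchored iteration has residual $\mathcal O(1/n)$ [14], which is optimal [20], and an inertial scheme gives $o(1/n)$ [5]. Under an error bound, the Chambolle–Pock algorithm has complexity of order $\kappa^2\log(1/\delta)$ [16]. Restarting an averaged or anchored version reduces this to $\kappa\log(1/\delta)$ [2, 17]; see also [15]. That order cannot be improved by first-order methods [2, 19]. Restart times are computed from $\kappa$ or triggered by a global measure of progress. In minimization, one can also search over restart schedules at a logarithmic cost [24], and methods that are oblivious to the conditioning face lower bounds [3].

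Scalar step size schedules accelerate gradient descent [1] and the extragradient method [27]. Coordinatewise steps driven by signs are familiar from Rprop [22]. Fixed-point iterations with variable operator-valued relaxation were studied in [25], where convergence is proved under a summability condition on the changes of the relaxation.

### 1.2 Motivation and contributions

The heuristic in [8] raises the question of whether tuning the relaxation can change the *order* of convergence. One feature of that paper makes the question tractable. Its iteration is averaged in a diagonal metric, whereas the Chambolle–Pock metric contains $K$. Each coordinate can therefore have its own relaxation parameter while the resolvents stay unchanged. Our results are as follows.

(i) We multiply $\theta$ and $\eta$, coordinate by coordinate, by factors in $[1-3\varepsilon,1+3\varepsilon]$. The rule uses no inner product, norm, iteration counter or restart. For any parameters satisfying (1.3), any sufficiently small $\varepsilon>0$ and any solvable CMIP, the iterates converge weakly with residual $o(1/n)$. Under an error bound, the complexity is $\mathcal O(\kappa\log(1/\delta))$, with a constant depending only on $(\theta,\eta,\varepsilon)$ (Theorem 4.3). The underlying estimate holds for every averaged operator with a fixed point (Theorem 4.2). We know of no earlier method that attains this complexity for unknown $\kappa$ without monitoring a global quantity.

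(ii) For problem (1.2) with a saddle point, it suffices to vary $\eta$ (Theorem 4.4). Each iteration then evaluates each resolvent, $K$ and $K^*$ once.

(iii) If $\theta$ and $\eta$ remain scalars in $[0,2]$, no rule for choosing them improves on the order $\kappa^2$ (Theorem 5.1). No full-splitting method with prescribed scalar coefficients achieves our bound for all $\kappa$ at once. On a diagonal problem, our algorithm satisfies a coordinatewise bound that restarted and Krylov methods cannot match without a logarithmic loss (Theorem 5.2).

The rule is built on the play operator of hysteresis theory [13]. Hysteretic damping removes a fixed fraction of the energy per oscillation, whatever the frequency [21], and nonlinear elements have long been used to escape the limits of linear feedback [9]. Our energy estimate is a discrete relative of $\delta$-passivity in population games [10]. The particular rule and its complexity analysis are the contribution of this paper.

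### 1.3 Organization

Section 2 fixes notation and proves a lemma on sequences. Section 3 presents the algorithm and its energy inequality. Section 4 establishes convergence and rates, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We fix orthonormal bases of $\mathcal H$ and $\mathcal G$. Coordinates refer to these bases, and $\odot$ is the coordinatewise product. Define

$$
F(x,y)=\big(A(x)+K^*y\big)\times\big(B^{-1}(y)-Kx\big),\qquad \Omega=F^{-1}(0).
$$

Thus $\Omega$ is the set of primal-dual solutions of (1.1). The following assumption is in force throughout.

**Assumption 2.1.** Problem (1.1) has a solution, that is, $\Omega\ne\emptyset$.

Given step sizes $\tau,\sigma>0$, we put $\gamma=\tau\sigma$ and measure errors and residuals by

$$
\operatorname{err}(x,y)^2=\min_{(x^\star,y^\star)\in\Omega}\Big(\frac{\|x-x^\star\|^2}{\tau}+\frac{\|y-y^\star\|^2}{\sigma}\Big),\qquad
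\operatorname{res}(x,y)^2=\inf_{(p,q)\in F(x,y)}\big(\tau\|p\|^2+\sigma\|q\|^2\big).
$$

An *error bound* with constant $\kappa\ge1$ and exponent $\nu\in(0,1]$ is the inequality

$$
\operatorname{err}(x,y)\le\kappa\operatorname{res}(x,y)^\nu. \tag{2.1}
$$

Unless an exponent is mentioned, $\nu=1$. If the spaces are finite-dimensional and the graphs of $A$ and $B$ are finite unions of polyhedra, then (2.1) holds with $\nu=1$ on every bounded set, for some $\kappa$ depending on the set [23].

We use the demiclosedness principle [4, Theorem 4.27]: if $T$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $z\in\operatorname{Fix}T$.

Let $\phi(t)=t|t|$. Treating equal and opposite signs separately gives, for real $a$ and $b$,

$$
\tfrac12(a-b)^2\le|\phi(a)-\phi(b)|\le2|a|\,|a-b|+(a-b)^2. \tag{2.2}
$$

For a sequence $\{D_j\}$, write $D_{n,k}=\max_{n\le j\le k}D_j$.

**Lemma 2.1.** *Let $\Gamma,\Lambda>0$. Let $\{E_j\}$ be nonnegative and nonincreasing, with $\sqrt{E_j}\le\Lambda D_j$ for all $j$. Suppose that*

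$$
E_k\le\Gamma(E_n-E_k)+\Lambda\sqrt{E_k}\,\frac{D_{n,k}}{k-n}\qquad\text{for all }n<k. \tag{2.3}
$$

*Then $\sqrt{E_k}\le6\Lambda(2\Gamma+1)D_{n,k}/(k-n)$ for all $n<k$.*

*Proof.* Fix $n<k$ with $E_k>0$, and put $D=D_{n,k}$ and $k_0=k$. As long as $k_i\ge n$, define

$$
\ell_i=\big\lceil2\Lambda D/\sqrt{E_{k_i}}\,\big\rceil\le3\Lambda D/\sqrt{E_{k_i}},\qquad k_{i+1}=k_i-\ell_i.
$$

If $k_{i+1}\ge n$, then (2.3) for the pair $(k_{i+1},k_i)$ gives $E_{k_{i+1}}\ge(1+t)E_{k_i}$, where $t=1/(2\Gamma)$. The construction stops once the sum of the $\ell_i$ exceeds $k-n$. Hence

$$
k-n\le\frac{3\Lambda D}{\sqrt{E_k}}\sum_{i\ge0}(1+t)^{-i/2}
=\frac{3\Lambda D}{\sqrt{E_k}}\cdot\frac{1+t+\sqrt{1+t}}{t}
\le\frac{3\Lambda D}{\sqrt{E_k}}(4\Gamma+2).\qquad\square
$$

## 3 A PDSA with coordinatewise relaxation and its properties

### 3.1 The relaxation rule and the algorithm

Fix $\varepsilon\in(0,1/9]$. The following rule turns a real sequence $\{r_n\}$ into factors $\{\lambda_n\}$, using two real numbers of memory.

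**Rule 3.1.** Start from $m_{-1}=e_0=0$. On receiving $r_n$, compute

$$
\begin{aligned}
m_n&=\operatorname{median}\{m_{n-1},\,r_n,\,2r_n\},\\
s_n&=1\ \text{ if }e_nr_n>0,\qquad s_n=-1\ \text{ otherwise},\\
\lambda_n&=1+\varepsilon\,(2s_n+3-2m_n/r_n),\\
e_{n+1}&=e_n-(2\lambda_n-1)r_n .
\end{aligned}\tag{3.1}
$$

If $r_n=0$, then $m_n=0$, and we read $m_n/r_n$ as $1$.

The number $m_n$ is the projection of $m_{n-1}$ onto the segment with endpoints $r_n$ and $2r_n$. Hence $m_n/r_n\in[1,2]$, and

$$
\varepsilon\le s_n(\lambda_n-1)\le3\varepsilon,\qquad \tfrac23\le\lambda_n\le\tfrac43. \tag{3.2}
$$

Multiplying the whole input by a positive constant does not change the factors.

The ratio $m_n/r_n$ equals $1$ after $|r_n|$ has grown substantially, and equals $2$ after it has shrunk substantially. This term therefore lengthens the steps while a residual grows and shortens them while it shrinks, which damps oscillations. The sign $s_n$ serves to keep the iterates bounded.

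We require $\theta,\eta,\tau,\sigma>0$ and

$$
\bar\theta:=(1+9\varepsilon)\theta<2,\qquad\bar\eta:=(1+9\varepsilon)\eta<2,\qquad\gamma\|K\|^2\le(2-\bar\theta)(2-\bar\eta). \tag{3.3}
$$

Every choice satisfying (1.3) satisfies (3.3) for all small $\varepsilon$. One admissible choice is $\theta=\eta=1/2$, $\varepsilon=1/9$ and $\gamma\|K\|^2\le1$.

---

**Algorithm 3.1** (PDSA with coordinatewise relaxation).

*Step 0.* Choose parameters satisfying (3.3) and a point $(v_0,u_0)\in\mathcal H\times\mathcal G$. Attach one copy of Rule 3.1 to each coordinate of $\mathcal H$ and of $\mathcal G$. Set $n=0$.

*Step 1.* Compute

$$
\begin{aligned}
y_n&=\sigma Kv_n-u_n/\tau,& x_n&=J_{\tau A}(v_n-\tau K^*y_n),\\
w_n&=J_{B/\sigma}(Kx_n+y_n/\sigma),\quad& \hat y_n&=y_n+\sigma(Kx_n-w_n).
\end{aligned}
$$

*Step 2.* Feed each coordinate of $a_n=v_n-x_n$ and of $b_n=Kx_n-w_n$ to its copy of the rule. Collect the factors in $\lambda_n^{\mathcal H}$ and $\lambda_n^{\mathcal G}$, and set

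$$
v_{n+1}=v_n-\theta\,\lambda_n^{\mathcal H}\odot a_n,\qquad u_{n+1}=u_n-\eta\gamma\,\lambda_n^{\mathcal G}\odot b_n. \tag{3.4}
$$

Increase $n$ by one and go to Step 1.

---

Here $J_A=(I+A)^{-1}$. The output is $(x_n,\hat y_n)$, and we abbreviate

$$
\operatorname{err}_n=\operatorname{err}(x_n,\hat y_n),\qquad\operatorname{res}_n=\operatorname{res}(x_n,\hat y_n),\qquad\rho_0=\operatorname{err}(v_0,y_0).
$$

The *dual variant* of Algorithm 3.1 sets every entry of $\lambda_n^{\mathcal H}$ to $1$. Setting all factors to $1$ recovers the algorithm of [8] in its fixed-point form.

**Remark 3.1.** Algorithm 3.1 evaluates each resolvent and $K^*$ once per iteration, and $K$ twice. In the dual variant, $Kv_{n+1}=(1-\theta)Kv_n+\theta Kx_n$, so one evaluation of $K$ suffices. Neither $A$ nor $B$ has to be separable.

### 3.2 Properties from the fixed-point iteration perspective

In the proofs we may assume $\tau=\sigma=1$. To see this, replace $(A,B,K)$ by $\big(\sqrt\tau A(\sqrt\tau\,\cdot),\ B(\cdot/\sqrt\sigma)/\sqrt\sigma,\ \sqrt\gamma K\big)$, and replace the variables by

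$$
(v,x)/\sqrt\tau,\qquad(y,\hat y)/\sqrt\sigma,\qquad\sqrt\sigma\,w,\qquad u/(\tau\sqrt\sigma).
$$

This preserves the factors, the quantities err and res, and the property of being a subdifferential. After this normalization, $\|K\|<2$.

Give $\mathcal Z=\mathcal H\times\mathcal G$ the norm $\|(v,u)\|^2=\|v\|^2/\theta+\|u\|^2/\eta$. Norms and inner products of pairs $z=(v,u)$ always refer to this metric. Let $a$ and $b$ be computed from $z$ as in Algorithm 3.1, and define

$$
Rz=(\theta a,\eta b),\qquad T=I-R.
$$

Write $z_n=(v_n,u_n)$, $r_n=Rz_n$ and $D_n=\operatorname{dist}(z_n,\operatorname{Fix}T)$. Part (a) of the next lemma follows from [8, Proposition 3.1 and Lemma 4.1]. We include a short proof.

**Lemma 3.1.** *Assume (3.3) and $\tau=\sigma=1$.*

*(a) We have $\operatorname{Fix}T=\{(v,u):(v,Kv-u)\in\Omega\}$, and*

$$
2\langle Rz-Rz',z-z'\rangle\ge(1+9\varepsilon)\|Rz-Rz'\|^2\qquad\text{for all }z,z'\in\mathcal Z. \tag{3.5}
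$$

*(b) We have $(a_n+K^*b_n,\,-b_n)\in F(x_n,\hat y_n)$. For a constant $C$ depending only on $\theta$ and $\eta$,*

$$
\operatorname{res}_n\le C\|r_n\|,\quad\operatorname{err}_n\le CD_n,\quad D_n\le C(\operatorname{err}_n+\|r_n\|),\quad D_0\le C\rho_0. \tag{3.6}
$$

*Proof.* The resolvent steps are equivalent to $a-K^*y\in A(x)$ and $\hat y=y+b\in B(w)$. This gives the description of $\operatorname{Fix}T$ and the inclusion in (b).

Let $\Delta$ denote the difference between quantities computed from $z$ and from $z'$. Adding the monotonicity inequalities for $A$ and $B$ gives $\langle\Delta x,\Delta a\rangle+\langle\Delta w-\Delta y,\Delta b\rangle\ge0$. Since $x=v-a$ and $w-y=u-Ka-b$, we obtain

$$
\langle\Delta v,\Delta a\rangle+\langle\Delta u,\Delta b\rangle
\ge\|\Delta a\|^2+\langle K\Delta a,\Delta b\rangle+\|\Delta b\|^2
\ge\tfrac12\big(\bar\theta\|\Delta a\|^2+\bar\eta\|\Delta b\|^2\big),
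$$

where the last step uses (3.3). This is (3.5).

Taking $z'\in\operatorname{Fix}T$ in (3.5) shows that $\|r_n\|\le2D_n$. The map $(v,u)\mapsto(v,Kv-u)$ is its own inverse, has norm at most $3$ in the unweighted product norm, and sends $\operatorname{Fix}T$ onto $\Omega$. Finally, $(x_n,\hat y_n)=(v_n,y_n)+(-a_n,b_n)$. These facts give (3.6). $\square$

Rescaling the chosen bases gives an orthonormal basis of $\mathcal Z$. Because Rule 3.1 is scale invariant, both variants of the algorithm are instances of the following scheme.

**Basic scheme.** Let $\mathcal Z$ be a real Hilbert space with an orthonormal basis indexed by $\mathcal I$. Let $T=I-R$ satisfy (3.5) and have a fixed point. Fix $\mathcal J\subseteq\mathcal I$ and iterate

$$
r_n=Rz_n,\qquad z_{n+1}=z_n-\lambda_n\odot r_n. \tag{3.7}
$$

For $i\in\mathcal J$, the factors $\lambda_{n,i}$ come from Rule 3.1 applied to $\{r_{n,i}\}_n$. For $i\notin\mathcal J$, we set $\lambda_{n,i}=1$ and $e_{n,i}=0$. We denote by $\Pi$ the orthogonal projection onto the coordinates in $\mathcal J$.

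For $z^\star\in\operatorname{Fix}T$, inequality (3.5) gives $2\langle r_k,z_k-z^\star\rangle\ge\|r_k\|^2$. Consequently, for all $n$ and $k$,

$$
\|r_k\|\le2D_k,\qquad\langle r_k,z_n-z_k\rangle\le\|r_k\|D_n. \tag{3.8}
$$

The analysis rests on two properties of the rule that hold for arbitrary inputs.

**Lemma 3.2.** *Apply Rule 3.1 to any real sequence $\{r_n\}$. Put $h_n=3r_n-2m_n$ and*

$$
S_n=r_n^2+\varepsilon\big(2s_nr_n^2+\tfrac13h_n^2+\tfrac16m_n^2\big).
$$

*(a) We have $\frac23r_n^2\le S_n\le\frac43r_n^2$, and*

$$
S_{n+1}-S_n+\tfrac\varepsilon2|\phi(m_{n+1})-\phi(m_n)|\le2\lambda_nr_n(r_{n+1}-r_n)+(1+5\varepsilon)(r_{n+1}-r_n)^2. \tag{3.9}
$$

*(b) If $0<q_0\le q\le2-q_0$, then for all $j$ and $t$,*

$$
q\,r_jr_t\ge\tfrac{q_0}2r_t^2-|\phi(m_j)-\phi(m_t)|. \tag{3.10}
$$

*Proof.* (a) The bounds on $S_n$ follow from $|h_n|\le|r_n|$, $|m_n|\le2|r_n|$ and $\varepsilon\le1/9$.

Drop the index $n$, mark the index $n+1$ by a prime, and write $\Delta$ for increments. We claim that

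$$
\Delta(sr^2)\le2sr\,\Delta r+(\Delta r)^2, \tag{3.11}
$$

$$
\Delta\big(\tfrac13h^2+\tfrac16m^2\big)+\tfrac12|\Delta\phi(m)|\le2h\,\Delta r+3(\Delta r)^2. \tag{3.12}
$$

Since $\lambda r=r+2\varepsilon sr+\varepsilon h$, inequality (3.9) follows by adding $2\varepsilon$ times (3.11) and $\varepsilon$ times (3.12) to the identity $\Delta(r^2)=2r\Delta r+(\Delta r)^2$.

In (3.11), the right side minus the left side equals $(1-s)(\Delta r)^2-(s'-s)r'^2$. This is nonnegative when $s'\le s$. Otherwise $s=-1$ and $s'=1$, so that

$$
e'r=er-(2\lambda-1)r^2\le0<e'r'.
$$

Then $rr'\le0$, whence $(\Delta r)^2\ge r'^2$. This proves (3.11).

For (3.12), the relation $h+3\Delta r=h'+2\Delta m$ gives

$$
2h\Delta r+3(\Delta r)^2=\tfrac13\big[(h'+2\Delta m)^2-h^2\big]=\tfrac13\Delta(h^2)+\tfrac43h'\Delta m+\tfrac43(\Delta m)^2.
$$

If $\Delta m\ne0$, the projection $m'$ is an endpoint of its segment, and one of two cases occurs:

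- $m'=r'$. Then $h'=m'$ and $m'\Delta m\ge0$.
- $m'=2r'$. Then $h'=-m'/2$ and $m'\Delta m\le0$.

In both cases, and also when $\Delta m=0$,

$$
\tfrac43h'\Delta m=\tfrac13m'\Delta m+|m'\Delta m|\ge\tfrac16\Delta(m^2)+|m'\Delta m|.
$$

By (2.2), $|m'\Delta m|+\frac12(\Delta m)^2\ge\frac12|\Delta\phi(m)|$. This proves (3.12).

(b) Let $G=|\phi(m_j)-\phi(m_t)|$. If $r_jr_t>0$, then $|m_jm_t|\ge\min\{m_j^2,m_t^2\}\ge m_t^2-G$. Multiplying by $|r_t|/|m_t|\le1$ gives $|m_jr_t|\ge r_t^2-G$. Since $|r_j|\ge|m_j|/2$ and $q_0\le1$, inequality (3.10) follows.

If $r_jr_t\le0$, then $G=m_j^2+m_t^2\ge r_j^2+r_t^2$. Therefore $\frac{q_0}2r_t^2+q|r_jr_t|\le\frac{q_0+q}2G\le G$. $\square$

For the basic scheme, define the energy

$$
E_n=\sum_{i\in\mathcal J}S_{n,i}+\sum_{i\notin\mathcal J}r_{n,i}^2,\qquad\text{so that}\qquad\tfrac23\|r_n\|^2\le E_n\le\tfrac43\|r_n\|^2. \tag{3.13}
$$

The next proposition says that the residual in the coordinates $\mathcal J$ cannot turn far without losing energy, however slowly it turns.

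**Proposition 3.1.** *The basic scheme satisfies*

$$
E_{n+1}+4\varepsilon\|r_{n+1}-r_n\|^2+\frac\varepsilon2\sum_{i\in\mathcal J}|\phi(m_{n+1,i})-\phi(m_{n,i})|\le E_n. \tag{3.14}
$$

*Moreover, for $n\le k$ and $j,t\in\{n,\dots,k\}$,*

$$
\langle\Pi r_t,z_j-z_{j+1}\rangle\ge\tfrac13\|\Pi r_t\|^2-\tfrac2\varepsilon(E_n-E_k), \tag{3.15}
$$

$$
\langle\Pi r_t,e_j-e_{j+1}\rangle\ge\tfrac16\|\Pi r_t\|^2-\tfrac2\varepsilon(E_n-E_k), \tag{3.16}
$$

$$
\|\Pi r_j\|^2\le4\|\Pi r_t\|^2+\tfrac2\varepsilon(E_n-E_k). \tag{3.17}
$$

*Proof.* Sum (3.9) over $i\in\mathcal J$, and add the identity $\Delta(r^2)=2r\Delta r+(\Delta r)^2$ for each $i\notin\mathcal J$. By (3.5), the resulting right side is at most

$$
-2\langle z_{n+1}-z_n,r_{n+1}-r_n\rangle+(1+5\varepsilon)\|r_{n+1}-r_n\|^2\le-4\varepsilon\|r_{n+1}-r_n\|^2.
$$

This gives (3.14). Telescoping yields

$$
\sum_{i\in\mathcal J}|\phi(m_{j,i})-\phi(m_{t,i})|\le\tfrac2\varepsilon(E_n-E_k).
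$$

Now sum (3.10) over $i\in\mathcal J$. The choice $q=\lambda_{j,i}$, $q_0=2/3$ gives (3.15). The choice $q=2\lambda_{j,i}-1$, $q_0=1/3$ gives (3.16). Inequality (3.17) follows by summing

$$
r_{j,i}^2\le m_{j,i}^2\le4r_{t,i}^2+|\phi(m_{j,i})-\phi(m_{t,i})|.\qquad\square
$$

## 4 Convergence analysis of Algorithm 3.1

### 4.1 Convergence

We impose no summability on the changes of $\lambda_n$, so the usual variable-metric argument is unavailable. We use instead the companion sequence $c_n=z_n-e_n$.

**Theorem 4.1.** *For any $\mathcal J$, the basic scheme satisfies $D_n\le\sqrt2D_0$ and $r_n\to0$. The sequence $\{e_n\}$ converges strongly, and $\{z_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* For $z^\star\in\operatorname{Fix}T$, put

$$
V_n(z^\star)=\|z_n-z^\star\|^2+\|\Pi(c_n-z^\star)\|^2.
$$

In a coordinate $i\in\mathcal J$ we have $c_{n+1,i}=c_{n,i}+(\lambda_{n,i}-1)r_{n,i}$. With indices suppressed, this coordinate contributes

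$$
-2r(z-z^\star)-2(\lambda-1)er+\big(\lambda^2+(\lambda-1)^2\big)r^2
$$

to $V_{n+1}-V_n$. The same formula holds for $i\notin\mathcal J$, where $\lambda=1$ and $e=0$.

By (3.2), $(\lambda-1)er\ge\varepsilon|er|$ and $\lambda^2+(\lambda-1)^2\le1+8\varepsilon$. Summing and using (3.5), we get

$$
V_{n+1}(z^\star)+\varepsilon\|r_n\|^2+2\varepsilon\sum_i|e_{n,i}r_{n,i}|\le V_n(z^\star). \tag{4.1}
$$

Hence $\|z_n-z^\star\|^2\le V_0(z^\star)\le2\|z_0-z^\star\|^2$, and $r_n\to0$.

Since $|e_{n+1,i}-e_{n,i}|\le\frac53|r_{n,i}|$, the upper bound in (2.2) and (4.1) show that

$$
\sum_n\sum_i|\phi(e_{n+1,i})-\phi(e_{n,i})|<\infty.
$$

By the lower bound in (2.2), $\{e_n\}$ is a Cauchy sequence.

By demiclosedness, all weak cluster points of $\{z_n\}$ are fixed points. Let $z'$ and $z''$ be two of them. The sequence $V_n(z')-V_n(z'')$ converges, and it equals $2\langle(I+\Pi)z_n-e_n,\,z''-z'\rangle$ plus a constant. Comparing its limits along the two subsequences gives $\langle(I+\Pi)(z''-z'),z''-z'\rangle=0$. Thus $z'=z''$. $\square$

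### 4.2 Convergence rates

Halpern's iteration bounds the residual by the distance from its anchor to the solution set, divided by the time elapsed since the anchor was set. Our scheme satisfies an estimate of this kind from every index simultaneously.

**Theorem 4.2.** *Let $T=I-R$ satisfy (3.5) and have a fixed point. Run the basic scheme with $\mathcal J=\mathcal I$, and put $C_*=420/\varepsilon$. Then*

$$
\|z_k-Tz_k\|\le\frac{C_*}{k-n}\,\max_{n\le j\le k}\operatorname{dist}(z_j,\operatorname{Fix}T)\qquad\text{for all }0\le n<k. \tag{4.2}
$$

*Furthermore:*

*(a) $\|r_k\|\le\sqrt2\,C_*D_0/k$ for all $k\ge1$.*

*(b) If $\kappa>0$ and $D_j\le\kappa\|r_j\|$ for all $j\ge n_0$, then $D_{n_0+k}\le\sqrt2\,2^{-\lfloor k/N\rfloor}D_0$ for all $k\ge0$, where $N=\lceil2C_*\kappa\rceil$.*

*(c) If $D_j\le\kappa\|r_j\|^\nu$ for all large $j$, with $0<\nu<1$, then $\|r_k\|=\mathcal O(k^{-1/(1-\nu)})$.*

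*(d) $\|r_k\|=o(1/k)$.*

*Under the hypothesis of (b) or (c), $\{z_n\}$ converges strongly.*

*Proof.* Here $\Pi=I$. Sum (3.15), with $t=k$, over $j=n,\dots,k-1$. Together with (3.8), this gives

$$
\|r_k\|^2\le\frac6\varepsilon(E_n-E_k)+\frac{3\|r_k\|D_n}{k-n}.
$$

If $r_k\ne0$, multiply by $E_k/\|r_k\|^2\le4/3$. We obtain (2.3) with $\Gamma=8/\varepsilon$ and $\Lambda=\sqrt{12}$. If $r_k=0$, then (2.3) is trivial. Also, $\sqrt{E_j}\le\Lambda D_j$ by (3.8) and (3.13). Lemma 2.1 now yields

$$
\|r_k\|\le\sqrt{\tfrac32E_k}\le6\sqrt{18}\,\Big(\frac{16}\varepsilon+1\Big)\frac{D_{n,k}}{k-n}\le\frac{420}{\varepsilon}\,\frac{D_{n,k}}{k-n},
$$

which is (4.2).

Put $\bar D_n=\sup_{j\ge n}D_j$. By Theorem 4.1, $\bar D_n\le\sqrt2D_0$.

(a) Take $n=0$ in (4.2).

(b) For $n\ge n_0$ and $k\ge n+N$, we have $D_k\le\kappa\|r_k\|\le\kappa C_*\bar D_n/N\le\bar D_n/2$. Hence $\bar D_{n+N}\le\bar D_n/2$.

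(c) For $k\ge2n$, inequality (4.2) gives $\|r_k\|\le C_*\bar D_n/n$. Thus $\bar D_{2n}\le\kappa(C_*\bar D_n/n)^\nu$ for large $n$. The numbers $t_n=n^{\nu/(1-\nu)}\bar D_n$ therefore satisfy $t_{2n}\le C't_n^\nu$ for a constant $C'$, so they are bounded along the powers of two. Since $\bar D_n$ is nonincreasing, $\bar D_n=\mathcal O(n^{-\nu/(1-\nu)})$. The bound on $\|r_k\|$ follows.

(d) Sum (3.16), with $t=k$, over $j=n,\dots,k-1$, and use (3.13):

$$
\tfrac18E_k\le\frac2\varepsilon(E_n-E_k)+\frac{\|r_k\|\,\|e_n-e_k\|}{k-n}.
$$

Take $n=\lfloor\alpha k\rfloor$ with $0<\alpha<1$. By (a) and the convergence of $\{e_n\}$, the last term is $o(k^{-2})$. The finite number $Q=\limsup_kk^2E_k$ then satisfies $(1+\varepsilon/16)Q\le Q/\alpha^2$. Letting $\alpha\uparrow1$ gives $Q=0$.

In cases (b) and (c), the norms $\|z_{k+1}-z_k\|\le\frac43\|r_k\|$ are summable, so the convergence is strong. $\square$

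**Remark 4.1.** An $\alpha$-averaged operator satisfies (3.5) whenever $1+9\varepsilon\le1/\alpha$. Theorem 4.2 therefore also applies to the proximal point, Douglas–Rachford and forward-backward operators, when they have fixed points.

We can now state the main result for CMIPs.

**Theorem 4.3.** *Suppose that Assumption 2.1 and (3.3) hold. There are constants $C,c>0$, depending only on $(\theta,\eta,\varepsilon)$, such that Algorithm 3.1 has the following properties.*

*(a) The sequence $(x_n,\hat y_n)$ converges weakly to a point of $\Omega$, and $\operatorname{res}_n\le C\rho_0/n$ for all $n\ge1$.*

*(b) If (2.1) holds with $\nu=1$ at the points $(x_n,\hat y_n)$, then the convergence is strong and*

$$
\operatorname{err}_n\le C\exp(-cn/\kappa)\,\rho_0\qquad\text{for all }n\ge0. \tag{4.3}
$$

*(c) If (2.1) holds at these points with $\nu<1$, then the convergence is strong and $\operatorname{res}_n=\mathcal O(n^{-1/(1-\nu)})$.*

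*(d) In all cases, $\operatorname{res}_n=o(1/n)$.*

*Proof.* Normalize to $\tau=\sigma=1$. By Theorem 4.1, $(v_n,u_n)\rightharpoonup(v^\star,u^\star)\in\operatorname{Fix}T$ and $a_n,b_n\to0$. Hence $(x_n,\hat y_n)\rightharpoonup(v^\star,Kv^\star-u^\star)\in\Omega$, and the convergence is strong whenever that of $\{z_n\}$ is.

Under the hypothesis of (b), the inequalities (3.6) and $\kappa\ge1$ give $D_n\le C'\kappa\|r_n\|$, with $C'$ depending only on $\theta$ and $\eta$. Under the hypothesis of (c), they give $D_n\le\kappa'\|r_n\|^\nu$ for some $\kappa'$, because $\{r_n\}$ is bounded. All the rates now follow from Theorem 4.2 and (3.6). $\square$

The iterates are bounded. Consequently, (4.3) applies to every solvable finite-dimensional problem with polyhedral $A$ and $B$, including the four examples of Section 1.

### 4.3 Convergence rates of the dual variant for composite convex optimization

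In the dual variant, Proposition 3.1 restricts the turning of the dual residual only. For convex problems this is enough. The Lagrangian forces the dual residual to carry a fixed share of the energy over any long stretch in which the energy barely decreases.

**Theorem 4.4.** *Let $A=\partial g$ and $B=\partial f$, with $g$ and $f$ proper, closed and convex. Suppose that Assumption 2.1 and (3.3) hold. Then the dual variant satisfies (4.2) with a constant $C_*$ depending only on $(\theta,\eta,\varepsilon)$. It also satisfies assertions (a)–(c) of Theorem 4.3.*

*Proof.* Normalize to $\tau=\sigma=1$. Now $\Pi r_j=(0,\eta b_j)$. Below, $C$ denotes constants that depend only on $(\theta,\eta,\varepsilon)$. Fix $n<k$ and write

$$
\ell=k-n,\quad W=E_n-E_k,\quad D=D_{n,k},\quad\mu=\min_{n\le j\le k}\|\Pi r_j\|,\quad\delta_j=\|r_{j+1}-r_j\|.
$$

*Step 1: the dual residual controls the energy.* Put $\mathcal L_j=\mathcal L(x_j,\hat y_j)$ and $q_j=a_j+K^*b_j$. By Lemma 3.1(b), $q_j$ is a subgradient of $\mathcal L(\cdot,\hat y_j)$ at $x_j$, and $b_j$ is a supergradient of $\mathcal L(x_j,\cdot)$ at $\hat y_j$. Inserting the finite value $\mathcal L(x_j,\hat y_{j+1})$ gives

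$$
\mathcal L_{j+1}-\mathcal L_j\le\langle q_{j+1},x_{j+1}-x_j\rangle+\langle b_j,\hat y_{j+1}-\hat y_j\rangle.
$$

From (3.4), $x_j=v_j-a_j$ and $\hat y_j=Kv_j-u_j+b_j$, we have

$$
\begin{gathered}
\|q_{j+1}-a_j\|\le C(\|b_j\|+\delta_j),\qquad\|x_{j+1}-x_j+\theta a_j\|\le C\delta_j,\\
\|\hat y_{j+1}-\hat y_j\|\le C(\|a_j\|+\|b_j\|+\delta_j).
\end{gathered}
$$

Young's inequality therefore yields

$$
\mathcal L_{j+1}-\mathcal L_j\le-\tfrac\theta2\|a_j\|^2+C(\|b_j\|^2+\delta_j^2). \tag{4.4}
$$

All points $(x^\star,y^\star)\in\Omega$ are saddle points of $\mathcal L$, with a common value $\mathcal L^\star$. The subgradient inequalities give

$$
\langle b_j,\hat y_j-y^\star\rangle\le\mathcal L_j-\mathcal L^\star\le\langle q_j,x_j-x^\star\rangle.
$$

Choose the point of $\Omega$ nearest to $(x_j,\hat y_j)$. By (3.6) and (3.13), $|\mathcal L_j-\mathcal L^\star|\le C\sqrt{E_n}\,D$ for $n\le j\le k$.

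Now sum (4.4) over $j=n,\dots,k-1$. Inequality (3.14) gives $\sum_j\delta_j^2\le CW$, and (3.17) gives $\|b_j\|^2\le C(\mu^2+W)$. Hence

$$
E_k\le\frac C\ell\sum_{j=n}^{k-1}\big(\|a_j\|^2+\|b_j\|^2\big)\le C\Big(\mu^2+W+\frac{\sqrt{E_n}\,D}\ell\Big). \tag{4.5}
$$

*Step 2: the dual residual is small.* Let $p_j=(I-\Pi)r_j$, so that $(I-\Pi)(z_j-z_{j+1})=p_j$. Summing (3.8) and applying (3.15), we obtain

$$
D\sum_{t=n+1}^k\|r_t\|\ge\sum_{n\le j<t\le k}\langle r_t,z_j-z_{j+1}\rangle
\ge\frac{\ell(\ell+1)}2\Big(\frac{\mu^2}3-\frac{2W}\varepsilon\Big)+\sum_{n\le j<t\le k}\langle p_t,p_j\rangle.
$$

The last sum equals $\frac12\|\sum_{j=n}^kp_j\|^2-\frac12\sum_{j=n}^k\|p_j\|^2$. By (3.8), it is at least $-D\sum_{j=n}^k\|r_j\|$. Since $\|r_j\|\le C\sqrt{E_n}$ for $j\ge n$, it follows that

$$
\mu^2\le C\Big(W+\frac{\sqrt{E_n}\,D}\ell\Big). \tag{4.6}
$$

*Step 3: conclusion.* By (4.5) and (4.6), $E_k\le C(W+\sqrt{E_n}D/\ell)$. If $W\le E_k$, then $E_n\le2E_k$, and we obtain (2.3). If $W>E_k$, then (2.3) holds for any $\Gamma\ge1$. Enlarging the constants so that $\Gamma\ge1$ and $\Lambda\ge\sqrt{12}$, we can apply Lemma 2.1 to get (4.2).

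The proofs of parts (a)–(c) of Theorems 4.2 and 4.3 used only (4.2), Theorem 4.1 and Lemma 3.1. They apply without change. $\square$

## 5 Further discussions

### 5.1 Scalar adjustment of $\theta$ and $\eta$ cannot accelerate

Suppose that (3.4) is replaced by

$$
v_{n+1}=v_n-\theta_na_n,\qquad u_{n+1}=u_n-\eta_n\gamma b_n,\qquad\theta_n,\eta_n\in[0,2]. \tag{5.1}
$$

This is the fixed-point iteration of [8] with variable parameters. We allow them to be chosen with full knowledge of the problem.

**Theorem 5.1.** *Let $\tau,\sigma>0$ and $\kappa\ge2$. Take $\mathcal H=\mathcal G=\mathbb R^2$, $A=0$, $B^{-1}=0$ and $K=(\sqrt\gamma\,\kappa)^{-1}I$. Then $\operatorname{err}=\kappa\operatorname{res}$ everywhere. There is an initial point with $\rho_0>0$ from which every iteration (5.1) satisfies*

$$
\operatorname{err}_n^2\ge(1-2/\kappa^2)^n\rho_0^2\qquad\text{for all }n.
$$

*Proof.* After normalization, $K=\omega I$ with $\omega=1/\kappa$, and $F(x,y)=\omega(y,-x)$. This proves the first claim. The iteration reads

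$$
\begin{aligned}
x_n&=v_n-\omega y_n,&\hat y_n&=y_n+\omega x_n,\\
v_{n+1}&=v_n-\theta_n\omega y_n,\quad&y_{n+1}&=\eta_n\omega v_n+\big(1-(\theta_n+\eta_n)\omega^2\big)y_n.
\end{aligned}
$$

Therefore $\det[x_n,\hat y_n]=\det[v_n,y_n]$, and

$$
\det[v_{n+1},y_{n+1}]=\big(1-(\theta_n+\eta_n-\theta_n\eta_n)\omega^2\big)\det[v_n,y_n].
$$

On $[0,2]^2$ we have $\theta+\eta-\theta\eta\le2$. Let $v_0$ and $y_0$ be the two standard basis vectors, so that $\rho_0^2=2$. Then

$$
\operatorname{err}_n^2=\|x_n\|^2+\|\hat y_n\|^2\ge2\det[x_n,\hat y_n]\ge(1-2\omega^2)^n\rho_0^2.\qquad\square
$$

Choosing $\kappa^2=4n$ gives $\operatorname{res}_n\ge\rho_0/\sqrt{8n}$, so the sublinear order cannot be improved either. The small norm of $K$ is immaterial: one can append a decoupled coordinate with any larger singular value and zero initial data.

### 5.2 Comparison with all methods that use scalar coefficients

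By a *scalar-coefficient method* we mean one that starts from the origin and uses three kinds of operations:

- resolvents of $A$ and $B$, with any step sizes;
- products with $K$ and $K^*$;
- linear combinations of vectors already computed in the same space.

The scalars may be selected in any way. The class contains the averaged, anchored, inertial and restarted versions of the Chambolle–Pock algorithm, as well as Anderson acceleration and Krylov methods.

Let $\mathcal H$ and $\mathcal G$ be two copies of $\ell^2$. Let $K=\operatorname{Diag}(\omega_i)$, where the numbers $\omega_i\in(0,1]$ are dense in $[0,1]$. Choose $x^\star\in\mathcal H$ with no zero coordinate. Take $A=0$, and let $B$ be the normal cone of $\{Kx^\star\}$. Then (1.1) is the equation $Kx=Kx^\star$.

**Theorem 5.2.** *For this problem, the following assertions hold.*

*(a) Run either variant of Algorithm 3.1 from the origin in the standard bases, with $\tau=\sigma=1$, $\theta=\eta=1/2$ and $\varepsilon=1/9$. For absolute constants $C_0\ge1$ and $c_0>0$,*

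$$
|x_{n,i}-x_i^\star|\le C_0\exp(-c_0n\omega_i)\,|x_i^\star|\qquad\text{for all }n\text{ and }i.
$$

*(b) Let $C\ge1$ and $\alpha>\pi^2$. Suppose that a scalar-coefficient method, using $N$ products with $K$ or $K^*$, finds $x\in\mathcal H$ with $|x_i-x_i^\star|\le C\exp(-\alpha\omega_i)|x_i^\star|$ for all $i$. Then*

$$
N+1\ge\frac{\alpha\log(\alpha/\pi^2)}{2\pi^2C\log(2C)}.
$$

*In particular, matching the bound in (a) requires $\Omega(n\log n)$ products.*

*Proof.* (a) The algorithm decouples into scalar problems. The $i$th problem has $\kappa=1/\omega_i$ and $\rho_0=|x_i^\star|$. Apply Theorem 4.3 or Theorem 4.4 to each of them.

(b) Every resolvent of $A$ is the identity, and every resolvent of $B$ is the constant $Kx^\star$. By induction, every computed vector has coordinates $q(\omega_i)x_i^\star$, where $q$ is a polynomial of degree at most $d=N+1$ with $q(0)=0$. This polynomial is even for vectors in $\mathcal H$ and odd for vectors in $\mathcal G$.

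Thus $x_i^\star-x_i=\chi(\omega_i^2)x_i^\star$ for a polynomial $\chi$ of degree $l\le d/2$ with $\chi(0)=1$. By density, $|\chi(\omega^2)|\le C\exp(-\alpha\omega)$ on $[0,1]$. The polynomial

$$
\psi(\zeta)=\zeta^{l}\,\chi\big((2-\zeta-\zeta^{-1})/4\big)
$$

has degree at most $d$ and satisfies $\psi(1)=1$. For $|\vartheta|\le\pi$,

$$
|\psi(\mathrm e^{\mathrm i\vartheta})|\le C\exp\big(-\alpha|\sin(\vartheta/2)|\big)\le C\exp(-\alpha|\vartheta|/\pi).
$$

Bernstein's inequality gives $|\psi'|\le Cd$ on the closed unit disk. Hence $|\psi(1-t)|\ge1/2$ for $t=1/(2Cd)$. The function $\log|\psi|$ is subharmonic, and the Poisson kernel at $1-t$ is at least $t/(t^2+\vartheta^2)$. Therefore

$$
\log(2C)\ge\frac\alpha{2\pi^2}\int_{-\pi}^{\pi}\frac{t|\vartheta|}{t^2+\vartheta^2}\,d\vartheta\ge\frac{\alpha t}{\pi^2}\log\frac1t. \tag{5.2}
$$

Since $1/t\ge2C$, inequality (5.2) implies $1/t\ge\alpha/\pi^2$. Substituting this into the logarithm in (5.2) proves the claim. $\square$

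Bernstein's inequality is also used in [12] to obtain lower bounds for scheduled methods.

**Corollary 5.1.** *Consider a scalar-coefficient method whose operations and scalars are fixed in advance, and which uses a bounded number of products per iteration. There are no constants $C,c>0$ for which it satisfies (4.3) on all the scalar equations $\omega x=\omega$, with $0<\omega\le1$ and $\kappa=1/\omega$.*

*Proof.* After $n$ iterations, the primal error is $\chi_n(\omega^2)$, where $\chi_n$ is independent of $\omega$, has degree $\mathcal O(n)$, and satisfies $\chi_n(0)=1$. If (4.3) held, the preceding argument with $\alpha=cn$ would force degree $\Omega(n\log n)$. $\square$

### 5.3 Dependence on the width of the interval

The halving time in Theorem 4.2(b) has order $\kappa/\varepsilon$. This order is sharp for $\kappa\ge1/\varepsilon$.

To see this, let $T$ be the resolvent of a skew-symmetric operator on $\mathbb R^2$, scaled so that $\|z-Tz\|=\|z\|/\kappa$. Then (3.5) holds, and $\|Tz\|=(1-\kappa^{-2})^{1/2}\|z\|$. Any factors in $[1-3\varepsilon,1+3\varepsilon]$ give $\|z_{n+1}-Tz_n\|\le3\varepsilon\|r_n\|$. Hence, whatever rule selects them,

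$$
\|z_{n+1}\|\ge(1-\kappa^{-2}-3\varepsilon/\kappa)\|z_n\|\ge(1-4\varepsilon/\kappa)\|z_n\|.
$$

## 6 Conclusions

Tuning the two relaxation parameters of the PDSA in [8] as scalars in $[0,2]$ cannot bring its worst-case complexity under an error bound below the order $\kappa^2\log(1/\delta)$. Tuning them coordinate by coordinate, within any fixed narrow admissible interval, gives the optimal order $\kappa\log(1/\delta)$ without knowledge of $\kappa$. For convex problems with a saddle point, the dual parameter alone suffices.

These results concern orders of convergence. Our constants are much larger than those known for restarted Halpern iterations [17], and we report no numerical experiments. It remains open how close a coordinatewise rule can come to those constants. It also remains open whether a rule of this kind can select the ratio $\tau/\sigma$, on which $\kappa$ depends.
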